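# Polynomial-Time Softmax Policy Gradient via Risk-Seeking EVaR Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Entropic Value at Risk (`EVaR`) has been proposed as a risk-seeking objective for reinforcement learning and has been observed to speed up learning under sparse rewards. Softmax policy gradient on the expected return, by contrast, can take exponential time even with exact gradients. We ask whether changing the objective to `EVaR`, and nothing else, removes this obstruction.

In deterministic Markov decision processes it does, at every confidence level $\alpha<1$. Constant-step gradient ascent converges globally in polynomial time from a single start state, without a preconditioner, regularizer or coverage assumption. With time-dependent logits and a scale-free step, it reaches an exact optimum in a polynomial number of iterations that does not depend on the rewards. The mean, `CVaR` and best-of-$n$ objectives need exponential time on this class.

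For stochastic environments we find the exact threshold on $\alpha$ at which the guarantee fails. Beyond it, we determine the worst-case accuracy reached in polynomial time up to a logarithmic factor. All results concern exact gradients.

## 1 Introduction

Policy gradient methods improve a parameterized policy by following the slope of a performance criterion. When good outcomes are rare, that slope may be almost zero. Take two policies that earn a unit reward with probabilities $2^{-100}$ and $2^{-50}$, and earn nothing otherwise. Their means differ by less than $10^{-14}$, and so do their upper-tail `CVaR` values at level $1/8$. Their `EVaR` values at the same level differ by at least $0.02$.

Ganguly, Girotra, Sekhar & Joseph (2025) proposed gradient ascent on the upper-tail `EVaR` of the return. They proved asymptotic convergence to stationary points and reported faster learning than with `VaR` or `CVaR` on sparse-reward tasks. The example suggests a reason, but it does not settle the matter. With several reward levels, ascent can commit to a mediocre outcome and make the best one rarer. We therefore ask: *does plain gradient ascent on `EVaR` reach a global optimum in polynomial time?*

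**Risk Measures:** Fix $\alpha\in(0,1)$ and put $L=\log(1/\alpha)$. For a random variable $X$ on a finite probability space with law $P$,

$$\mathrm{EVaR}_\alpha[X]=\inf_{x>0}\big\{x\log\mathbb E_Pe^{X/x}+xL\big\}=\max\{\mathbb E_QX:\mathrm{KL}(Q\|P)\le L\}.\tag{1}$$

This identity and the coherence of `EVaR`, including subadditivity, are due to Ahmadi-Javid (2012). By the second form, $\mathrm{EVaR}_\alpha[X]$ equals the largest value of $X$ exactly when that value has probability at least $\alpha$. For a Bernoulli variable $Z$ with mean $p\le\alpha$,

$$\frac{L}{\log(1/p)}\le\mathrm{EVaR}_\alpha[Z]\le\frac{L+\log2}{\log(1/p)}.\tag{2}$$

For the upper bound, take $x=1/\log(1/p)$. For the lower bound, mix $P$ with a point mass at $1$ of weight $L/\log(1/p)$ and use convexity of KL.

We also use the following standard estimate. If $f$ takes values in an interval of length $w$ and $P_\beta\propto Pe^{\beta f}$ with $\beta\ge0$, then

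$$\mathrm{KL}(P_\beta\|P)=\int_0^\beta b\,\mathrm{Var}_{P_b}(f)\,db\le\beta^2w^2/8.\tag{3}$$

**Problem Statement:** A Markov decision process (MDP) has a finite state set $\mathcal S$, $A\ge2$ actions, an initial law $\mathsf P_0$, a finitely supported kernel $\mathsf P(r,s'|s,a)$, a horizon $T$ and a discount $\gamma\in(0,1]$. Put $N=|\mathcal S|A$. The environment gives a trajectory $\tau$ the weight

$$\mu(\tau)=\mathsf P_0(s_0)\prod_{t<T}\mathsf P(r_t,s_{t+1}|s_t,a_t).$$

Call $\tau$ *feasible* if $\mu(\tau)>0$. We assume that feasible trajectories have return $R(\tau)=\sum_{t<T}\gamma^tr_t\in[0,1]$, and write $R_{\max}$ for the largest such return. Define

$$\kappa=\min\{\mu(\tau):\tau\text{ feasible}\}.$$

The MDP is *deterministic* if $\kappa=1$. It is *layered* if each state can occur at only one time. Any MDP becomes layered when time is included in the state.

Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, with trajectory law $P_\theta(\tau)=\mu(\tau)\prod_t\pi_\theta(a_t|s_t)$. Let $J(\theta)$ be $\mathrm{EVaR}_\alpha[R]$ under $P_\theta$. Let $J^*$ be the supremum of $\mathrm{EVaR}_\alpha[R]$ over all randomized, history-dependent policies. We study the gap $\varepsilon_k=J^*-J(\theta_k)$ along gradient ascent.

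**Related Literature:** For the expected return, Agarwal et al. (2021) proved asymptotic global convergence of softmax policy gradient when every state is a possible start state. They also exhibited exponentially small gradients on a chain with a single start. Their log-barrier variant has a polynomial rate involving a distribution mismatch coefficient. The $O(1/k)$ rate of Mei et al. (2020) involves both that coefficient and the smallest probability ever given to an optimal action. Li et al. (2023) showed that the method can need a number of iterations doubly exponential in the effective horizon.

Known remedies change the update or the policy class. They include natural policy gradient (Agarwal et al., 2021), gated gradients (Mei & Osband, 2026) and other parameterizations (Labbi et al., 2026). Ju & Lan (2024) obtained strongly polynomial bounds for policy mirror descent with geometrically growing steps. For risk-sensitive criteria, Ni & Lai (2022) gave an `EVaR` policy gradient method, and Zhang, Hu & Li (2023) proved gradient domination for soft robust MDPs under direct parameterization. We know of no earlier polynomial bound for unpreconditioned softmax ascent on a risk measure of the return that holds without a coverage assumption.

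Several ideas below are borrowed.

- Lemma 3 adapts the expectation-maximization bound of Dayan & Hinton (1997).
- Choosing a temperature through a KL constraint appears in Peters et al. (2010) and Abdolmaleki et al. (2018). Yuksekgonul et al. (2026) train language models with a sampled update that is essentially our rule (S).
- Lemma 4 uses the harmonic averaging argument from the cup game of Dietz & Sleator (1987).
- Turning geometric decay into a reward-independent iteration count is in the spirit of Ye (2011).

**Our Contribution:** Below, $\tilde O$ hides polylogarithmic factors and refers to the initialization $\theta_0=0$.

1. On deterministic layered MDPs, ascent with constant step $\eta$ reaches gap $\varepsilon$ in $\tilde O(NT^2/(\eta L^2\varepsilon))$ iterations. A scale-free step reaches gap zero in $\tilde O(N^2T/L^2)$ iterations, whatever the rewards (Theorems 1 and 2).
2. Polynomial convergence also holds for stationary policies in discounted deterministic MDPs, up to a truncation error exponentially small in $T$ (Theorem 3).
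3. The layered guarantees extend to all MDPs with $\alpha<\kappa$ and can fail whenever $\alpha\ge\kappa$. For noise of size $\sigma$, the worst-case gap left after polynomial time is of order $\sigma T/\sqrt L$, up to a logarithmic factor (Theorems 4 and 5).

## 2 Proposed Analysis

The argument has two parts. First, the tilted law that defines `EVaR` stays at KL distance exactly $L$ from the current law, which prevents the gradient from being small. Second, the logits grow only logarithmically with time, which keeps the resulting bounds effective along the whole run.

### 2.1 The `EVaR` Gradient

**Lemma 1.** *Suppose $J(\theta)<J^*$. The infimum in (1) is attained at a unique $x=x(\theta)>0$. With $Q\propto P_\theta e^{R/x}$ and $g=\mathbb E_Q\nabla_\theta\log P_\theta(\tau)$:*

1. *$\mathrm{KL}(Q\|P_\theta)=L$, $J(\theta)=\mathbb E_QR$ and $\nabla J(\theta)=xg$.*
2. *$x\le1/\sqrt{8L}$ and $J(\theta)-\mathbb E_{P_\theta}R\ge xL$.*
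3. *If all action probabilities are at least $e^{-\Lambda}$, then $J^*-J(\theta)\le T\Lambda x$.*

*Proof.* Since $J(\theta)<R_{\max}$, the return is not constant. Let $F(x)$ be the expression minimized in (1), and let $Q_x\propto P_\theta e^{R/x}$. Then

$$F'(x)=L-\mathrm{KL}(Q_x\|P_\theta),\qquad F''(x)=\mathrm{Var}_{Q_x}(R)/x^3>0.$$

Also $F(0+)=R_{\max}$ and $F(\infty)=\infty$. So the minimizer is positive and unique, and it is smooth in $\theta$ by the implicit function theorem. Part 1 follows from $F'(x)=0$ and the chain rule. Part 2 follows from (3) and Jensen's inequality.

For part 3, the trajectory law $P'$ of any policy satisfies $P'\le\mu\le e^{T\Lambda}P_\theta$. Evaluating (1) for $P'$ at $x(\theta)$ bounds its `EVaR` by $J(\theta)+T\Lambda x$. ∎

The law $Q$ is a product of one-step factors, so it is Markov. Write $q_t(a|s)$ for its action probabilities. Then

$$g(s,a)=\sum_{t<T}Q(s_t=s)\big(q_t(a|s)-\pi_\theta(a|s)\big).\tag{4}$$

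Let $V_t(s)=x\log\mathbb E_{P_\theta}[\exp(\sum_{t\le j<T}\gamma^jr_j/x)\mid s_t=s]$. Under $Q$, the initial law is $\mathsf P_0$ tilted by $e^{V_0/x}$, and the kernel at time $t$ is $\mathsf P$ tilted by $e^{(\gamma^tr+V_{t+1}(s'))/x}$. Let $\tilde\mu(\tau)\le1$ be the product of these tilted probabilities. The chain rule for KL splits the budget as $L=L_{\rm act}+L_{\rm env}$, where

$$L_{\rm act}=\sum_{t<T}\mathbb E_Q\,\mathrm{KL}\big(q_t(\cdot|s_t)\|\pi_\theta(\cdot|s_t)\big),\qquad L_{\rm env}=\mathbb E_Q\log\frac{\tilde\mu}{\mu}\le\log\frac1\kappa.\tag{5}$$

Whatever is spent on actions shows up in the gradient.

**Lemma 2.** *In a layered MDP, if $J(\theta)<J^*$ and all action probabilities are at least $e^{-\Lambda}$ with $\Lambda\ge1$, then $\|g\|_2^2\ge L_{\rm act}^2/(N\Lambda^2)$.*

*Proof.* Write $\mathrm{KL}(q\|\pi)=\sum_a[q_a\log(q_a/\pi_a)-q_a+\pi_a]$. If $q_a\ge\pi_a$, the summand equals $\int_{\pi_a}^{q_a}\log(v/\pi_a)\,dv\le\Lambda(q_a-\pi_a)$. Otherwise it is at most $\pi_a-q_a$. Hence $\mathrm{KL}(q\|\pi)\le\Lambda\|q-\pi\|_1$. Only one time contributes to each state in (4), so $L_{\rm act}\le\Lambda\|g\|_1\le\Lambda\sqrt N\|g\|_2$. ∎

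The next lemma replaces the usual smoothness estimate for $J$. Put $\nu=1$ for layered MDPs and $\nu=T$ otherwise, so that no state is visited more than $\nu$ times before time $T$.

**Lemma 3.** *Let $J(\theta)<J^*$ and $\theta'=\theta+hg$ with $0<h\le1/\nu$. Then*

$$\mathrm{KL}(Q\|P_{\theta'})\le L-\tfrac h2\|g\|_2^2.\tag{6}$$

*Moreover, either $J(\theta')=J^*$ or*

$$J(\theta')\ge J(\theta)+\tfrac h2\,x(\theta')\|g\|_2^2.\tag{7}$$

*Proof.* Hold $Q$ fixed. The function $\vartheta\mapsto\mathrm{KL}(Q\|P_\vartheta)$ has value $L$ and gradient $-g$ at $\theta$. Its Hessian is block diagonal, and the block of state $s$ is $\sum_tQ(s_t=s)\,(\mathrm{diag}\,\pi_\vartheta-\pi_\vartheta\pi_\vartheta^\top)\preceq\nu I$. This gives (6).

If $J(\theta')<J^*$, put $x'=x(\theta')$. The Gibbs variational inequality gives

$$J(\theta')=x'\log\mathbb E_{P_{\theta'}}e^{R/x'}+x'L\ge\mathbb E_QR+x'\big(L-\mathrm{KL}(Q\|P_{\theta'})\big).$$

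Since $\mathbb E_QR=J(\theta)$, (7) follows from (6). ∎

### 2.2 `EVaR` Optimization

---

**Algorithm 1** Softmax `EVaR` ascent

**Require:** level $\alpha$, initial logits $\theta_0$, and one of the two rules below.

For $k=0,1,\dots$: if $J(\theta_k)=J^*$, keep $\theta_{k+1}=\theta_k$. Otherwise compute $x_k,Q_k,g_k$ as in Lemma 1 and apply the chosen rule.

- **(C) Constant step:** $\theta_{k+1}=\theta_k+\eta\nabla J(\theta_k)$, where $0<\eta\le\sqrt{8L}/\nu$.
- **(S) Scale-free step, for layered MDPs:** $\theta_{k+1}=\theta_k+\nabla J(\theta_k)/x_k$.

---

The algorithm need not know $J^*$, because at a maximizer either $J=R_{\max}$ or the gradient vanishes. Rule (S) moves no logit by more than $1$.

By Lemma 1, both rules have the form $\theta_{k+1}=\theta_k+h_kg_k$ with $h_k\le1/\nu$. Thus $\varepsilon_k$ is nonincreasing by Lemma 3. By (4), the sum of the logits at each state is conserved, and

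$$\theta_{k+1}(s,a)-\theta_k(s,a)\ge-\pi_{\theta_k}(a|s).\tag{8}$$

These two properties keep every action probability from collapsing. Let $B=\max_{s,a,b}|\theta_0(s,a)-\theta_0(s,b)|$, and for $K\ge1$ define

$$\Lambda_K=\big(2+B+\log(AK)\big)(3+\log A).$$

**Lemma 4.** *Under either rule, $\pi_{\theta_k}(a|s)\ge e^{-\Lambda_K}$ for all $s$, $a$ and $k\le K$.*

*Proof.* (Sketch) A group of logits can rise only at the expense of the others. By (8), logits far below the group have almost nothing to give. Comparing the averages of groups of sizes $j$ and $j+1$ produces a harmonic sum. The full proof is in Appendix A.1. ∎

**Assumption 1.** *The MDP is layered and $\ell:=\log(\kappa/\alpha)>0$.*

A deterministic layered MDP satisfies this assumption for every $\alpha$, with $\ell=L$.

**Theorem 1** (Global convergence). *Under Assumption 1 and rule (C), for every $K\ge1$,*

$$\varepsilon_K\le\frac{2NT^2\Lambda_K^4}{\eta\ell^2K}.$$

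*Proof.* Suppose $\varepsilon_K>0$ and write $\Lambda=\Lambda_K$. By (5), $L_{\rm act}\ge\ell$ at each iterate. Lemmas 1, 2 and 4 give, for $k\le K$,

$$\|g_k\|_2^2\ge\frac{\ell^2}{N\Lambda^2},\qquad x_k\ge\frac{\varepsilon_k}{T\Lambda}.\tag{9}$$

For $k<K$, apply (7) with $h=\eta x_k$:

$$\varepsilon_k-\varepsilon_{k+1}\ge\frac\eta2x_kx_{k+1}\|g_k\|_2^2\ge\frac{\eta\ell^2}{2NT^2\Lambda^4}\,\varepsilon_k\varepsilon_{k+1}.$$

Divide by $\varepsilon_k\varepsilon_{k+1}$ and sum over $k<K$. ∎

The bound is polynomial in $B$, so even exponentially small initial action probabilities cost only polynomial time. Under rule (S), the dependence on accuracy disappears. Call each possible initial state and each feasible transition $(s,a,r,s')$ an *edge*, and let $m$ be the number of edges. In a deterministic MDP, $m\le N+1$.

**Theorem 2** (Exact termination). *Under Assumption 1 and rule (S), put $\delta_K=\ell^2/(2N\Lambda_K^2)$. If $\varepsilon_K>0$, then*

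$$K\le m\left(2+\frac{2T\Lambda_K}{\delta_K}\log\frac{(T+1)(L+2)^2}{\delta_K^2}\right).$$

*Consequently the algorithm reaches $J(\theta_K)=J^*=R_{\max}$ after $K=\tilde O(mNT/\ell^2)$ iterations, independently of the reward values. At that point $P_{\theta_K}(R=R_{\max})\ge\alpha$.*

*Proof.* (Sketch) The gap contracts geometrically, and by (6) each step frees at least $\delta_K$ of the KL budget. This slack pays for conditioning $Q_k$ to avoid all edges whose regret is much larger than $\varepsilon_k$. Hence, at every step before termination, some edge has regret between $\varepsilon_{k+1}$ and $\varepsilon_k$ up to polynomial factors. Because the gap contracts, each edge can play this role only briefly. The full proof is in Appendix A.2. ∎

A small amount of risk seeking therefore also solves the risk-neutral problem.

**Corollary 1.** *Let the MDP be deterministic and layered, let $\varepsilon\in(0,1)$, and take $L=\varepsilon/4$. The policy satisfies $\mathbb E_{P_{\theta_K}}R\ge R_{\max}-\varepsilon$ after $\tilde O(NT^2\varepsilon^{-7/2})$ steps of rule (C) with $\eta=\sqrt{8L}$.*

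*Proof.* Let $P=P_{\theta_K}$ and $Y=R_{\max}-R\in[0,1]$, and let $Q$ attain the maximum in (1). Since $e^{-Y}\le1-Y/2$, the Gibbs inequality gives

$$\tfrac12\mathbb E_PY\le-\log\mathbb E_Pe^{-Y}\le\mathbb E_QY+\mathrm{KL}(Q\|P)\le\varepsilon_K+L.$$

Use Theorem 1 to make $\varepsilon_K\le\varepsilon/4$. ∎

Ganguly et al. (2025) use stationary policies with a truncated discounted return. There the terms of (4) for different times can cancel, so Lemma 2 is unavailable. Discounting supplies a substitute.

**Theorem 3** (Stationary policies). *Let the MDP be deterministic but not necessarily layered, with $\gamma<1$ and rewards in $[0,1-\gamma]$. Under rule (C),*

$$\varepsilon_K\le\max\left\{T\Lambda_K\sqrt{\frac{T\gamma^T}{2L}},\ \left(\frac{3NT^4\Lambda_K^4}{\eta L^2K}\right)^{1/3}\right\}.$$

*Proof.* (Sketch) Pair $g$ with the ordinary infinite-horizon advantage function of $\pi_\theta$. The undiscounted sum of advantages along a trajectory is a positive combination of centered returns-to-go, up to truncation. Tilting raises the mean of each of these. This yields $\|g\|_1\ge xL-T\gamma^T/(4x)$. The full proof is in Appendix A.3. ∎

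If the environment is noisy at every step, $\kappa$ is exponentially small and Assumption 1 is restrictive. The size of the noise then becomes the relevant quantity.

Let $w_{-1}$ be the supremum, over $\theta$ and $x>0$, of the oscillation of $V_0$ on the support of $\mathsf P_0$. For $t\ge0$, let $w_t$ be the corresponding supremum for $\gamma^tr+V_{t+1}(s')$ on the support of $\mathsf P(\cdot|s,a)$, taken also over pairs $(s,a)$ feasible at time $t$. Define

$$\sigma^2=\frac14\sum_{t=-1}^{T-1}w_t^2.$$

If only the rewards are random, $w_t$ is simply the largest range of the discounted reward noise at time $t$.

**Theorem 4** (Noisy environments). *For every layered MDP and every $\alpha\in(0,1)$, rule (C) satisfies*

$$\varepsilon_K\le\max\left\{\frac{\sigma T\Lambda_K}{\sqrt L},\ \frac{8NT^2\Lambda_K^4}{\eta L^2K}\right\}.$$

*Proof.* Applying (3) to each tilted kernel gives $L_{\rm env}\le\sigma^2/(2x^2)$. If $\varepsilon_K$ exceeds the first term, then Lemma 1 gives $x_k>\sigma/\sqrt L$ for all $k\le K$. Thus $L_{\rm act}\ge L/2$ throughout, and the proof of Theorem 1 applies with $\ell$ replaced by $L/2$. ∎

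## 3 Lower Bounds

We now show that these guarantees fail for the usual competing objectives, and that the restrictions on the environment are needed.

### 3.1 The Combination Lock

The lock has two actions, $\gamma=1$, and states $(t,\text{on})$ and $(t,\text{off})$. It starts at $(0,\text{on})$. Action $1$ leads from $(t,\text{on})$ to $(t+1,\text{on})$, and every other move leads to $(t+1,\text{off})$.

Let $Z$ indicate that all $T$ actions equal $1$, and let $p(\theta)=P_\theta(Z=1)$. A prize for opening the lock is paid at the last step. Since $1/(1+e^{-1/2})<2^{-1/2}$,

$$\|\nabla\log p(\theta)\|_\infty\le1,\qquad\text{and}\qquad\|\theta\|_\infty\le\tfrac14\ \Longrightarrow\ p(\theta)\le2^{-T/2}.\tag{10}$$

All runs in this section start from $\theta_0=0$.

### 3.2 Comparison with `CVaR` and Other Baselines

The first statement extends the familiar vanishing-gradient example to general objectives.

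**Proposition 1.** *Suppose an objective assigns the value $\phi(p)$ to a Bernoulli$(p)$ return, where $\phi$ is concave and nondecreasing with $\phi(0)=0$. On the lock with $R=Z$, gradient ascent with step sizes in $(0,\eta]$ has $p(\theta_k)\le2^{-T/2}$ for all $k\le1/(4\eta\,\phi(2^{-T/2}))$.*

*Proof.* By concavity, $0\le p\phi'(p)\le\phi(p)$ for any supergradient $\phi'(p)$. While $\|\theta\|_\infty\le1/4$, (10) shows that each logit moves by at most $\eta\phi(2^{-T/2})$ per step. The claim follows by induction. ∎

| Objective | Bernoulli profile | Constant-step iterations on the lock |
|---|---|---|
| Mean | $\phi(p)=p$ | $2^{\Omega(T)}$ |
| Upper-tail `CVaR` | $\phi(p)\le p/\alpha$ | $2^{\Omega(T)}$ |
| Best of $n$ rollouts | $\phi(p)\le np$ | $2^{\Omega(T)}$ |
| Entropic utility, $\beta>0$ | $\phi(p)\le(e^\beta-1)p/\beta$ | $2^{\Omega(T)}$ |
| `EVaR` | see (2) | $\tilde O(T^3)$ |

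The table holds $\alpha$, $n$, $\beta$, the step size and the target accuracy fixed as $T$ grows. It makes no claim about an entropic utility whose $\beta$ is tuned to $T$.

On the bare lock, `EVaR` only rescales the risk-neutral gradient. One further action shows that its advantage is more than a rescaling. Prepend a state where the agent either enters the lock or exits with total reward $1/2$.

**Proposition 2.** *Let $u$ be strictly increasing with $u(0)=0$ and $u(1)=1$. Put $c=u(1/2)$ and assume $2^{-T/2}\le c/2$. On the lock with exit, run gradient ascent on $\mathbb E\,u(R)$ with any positive step sizes that move no logit by more than $1$ per step. Then $p(\theta_k)\le2^{-T/2}$ for all $k\le c\,2^{T/2}/16$.*

*Proof.* Let $b$ be the probability of entering, and $p$ the success probability after entering. The objective is $(1-b)c+bp$.

Suppose the lock logits lie in $[-1/4,1/4]$ and $b\le1/2$. The partial derivative in the entering logit is $-b(1-b)(c-p)\le-bc/4$, so $b$ decreases. Each partial derivative in a lock logit has absolute value at most $b2^{-T/2}$. A lock logit therefore moves by at most $4\cdot2^{-T/2}/c$ per step, and induction finishes the proof. ∎

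This covers normalized gradient ascent on the mean and on any fixed entropic utility. Rule (S) obeys the same bound on its moves, yet it maximizes `EVaR` exactly on this instance in $\tilde O(T^3/L^2)$ steps.

### 3.3 $\alpha$-Sensitivity and Noise

Reward noise that the agent cannot influence can still absorb the KL budget in (5). When it does, the plateau returns.

**Theorem 5.** *Let $T\ge4+6L$. The following hold under both rules, on layered MDPs with two actions and $O(T)$ states.*

1. *For every $\kappa\in(0,1/2]$ with $\kappa\le\alpha$, there is an MDP with this value of $\kappa$ on which $\varepsilon_k\ge1/10$ for all $k\le c_\kappa2^{T/4}$. Here $c_\kappa>0$ depends only on $\kappa$.*
2. *For every $\sigma>0$ with $2\sigma\sqrt T+\sigma T/(16\sqrt L)\le1$, there is an MDP with this value of $\sigma$ on which $\varepsilon_k\ge\sigma T/(32\sqrt L)$ for all $k\le2^{T/4}/4$.*

*Proof.* (Sketch) Add action-independent reward noise to the lock: one biased coin for part 1, and $T$ small fair coins for part 2. A temperature low enough to reveal the prize would spend essentially the whole budget on this noise. The full proof is in Appendix A.4. ∎

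Every non-deterministic MDP has $\kappa\le1/2$. Theorems 1, 2 and 5 therefore give a dichotomy: *for fixed $\alpha$ and $\kappa$, Algorithm 1 converges in polynomial time on all layered MDPs with that value of $\kappa$ if and only if $\alpha<\kappa$.* Part 2 shows that the first term of Theorem 4 is tight up to a constant multiple of $\Lambda_K$.

**Remark.** By Pinsker's inequality, the expected return of $\pi_{\theta_K}$ is within $\varepsilon_K+\sqrt{L/2}$ of the risk-neutral optimum. Lowering $\alpha$ reduces the noise floor in Theorem 4 but increases this second term. This is consistent with the preference for intermediate $\alpha$ reported by Ganguly et al. (2025), although their experiments use sampled gradients and lie outside our model.

## 4 Conclusion

Upper-tail `EVaR` changes the iteration complexity of softmax policy gradient as well as its risk attitude. In deterministic environments, every fixed confidence level gives polynomial global convergence. In the layered case, a scale-free step gives exact termination in a reward-independent number of iterations. In stochastic environments, the outcome is governed by how much of the KL budget the environment can absorb.

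Four limitations remain.

1. The gradients are exact, so we give no sample bound for the simultaneous-perturbation algorithm of Ganguly et al. (2025). On the lock, a uniform policy needs $2^T$ rollouts on average to see the prize once.
2. The policies are tabular.
3. We count iterations, each of which needs dynamic programming and a one-dimensional search for $x$.
4. We do not claim that the powers of $N$, $T$ and $L$ in the iteration bounds are optimal.

## A Proofs

Write $H(v)$ for the binary entropy in nats. Since $v\log(1/v)\le\sqrt v$ and $-(1-v)\log(1-v)\le v$, we have $H(v)\le2\sqrt v$.

### A.1 Proof of Lemma 4

Fix a state, and write $z_k$ for its logits and $\pi_k$ for its action probabilities. Adding a constant to all its logits does not affect the dynamics, so assume $\sum_az_k(a)=0$ for all $k$. Put $D=B+\log(AK)$, so that $e^{-D}\le1/(AK)$.

*Upper bound on the logits.* For a set $I$ of $j$ actions, let $\bar z_k(I)$ be the average of $z_k$ over $I$. Let $M_j$ be the maximum of $\bar z_k(I)$ over $|I|=j$ and $k\le K$. Then $M_A=0$.

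Fix $I$ with $|I|=j<A$, and fix $k\le K$. By (8) and conservation of the sum,

$$\bar z_{i+1}(I)-\bar z_i(I)\le\pi_i(I^c)/j.\tag{11}$$

Let $k'\le k$ be the last index at which some $b\notin I$ has $z_{k'}(b)\ge\bar z_{k'}(I)-D$. Such an index exists because $0$ qualifies. Averaging over $I\cup\{b\}$ gives

$$\bar z_{k'}(I)\le M_{j+1}+\frac D{j+1}.$$

For $k'<i\le k$, every action outside $I$ has probability at most $e^{-D}$, so $\pi_i(I^c)\le1/K$. By (11), the step from $k'$ adds at most $1/j$ to the average, and all later steps up to $k$ together add at most $1/j$. Hence $M_j\le M_{j+1}+(D+2)/j$. Summing over $j$ gives

$$M_1\le(D+2)(1+\log A).$$

*Lower bound on the logits.* Fix $a$ and $k\le K$. Let $k'\le k$ be the last index with $z_{k'}(a)\ge-D$; again $0$ qualifies. By (8), the step from $k'$ lowers this logit by at most $1$. At each later index up to $k$ we have $\pi_i(a)\le e^{-D}\le1/K$, because the largest logit is nonnegative. So $z_k(a)\ge-D-2$.

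Combining the two bounds and using $\log A\le D$,

$$\log\frac1{\pi_k(a)}\le\log A+M_1+D+2\le(D+2)(3+\log A)=\Lambda_K.\qquad∎$$

### A.2 Proof of Theorem 2

A policy that plays the actions of a best feasible trajectory obtains $R_{\max}$ with probability at least $\kappa>\alpha$. Hence $J^*=R_{\max}$. The final assertion of the theorem follows from the observation after (1).

Assume $\varepsilon_K>0$. Write $\Lambda=\Lambda_K$, $\delta=\delta_K$ and $\rho=\delta/(T\Lambda)$.

*Contraction.* The bounds (9) also hold under rule (S). Lemma 3 with $h=1$ gives, for $k<K$,

$$\mathrm{KL}(Q_k\|P_{\theta_{k+1}})\le L-\delta,\qquad\varepsilon_{k+1}\le\frac{\varepsilon_k}{1+\rho}.\tag{12}$$

In particular $\delta\le L$. Also $\ell\le L_{\rm act}\le T\Lambda$ and $N\ge2T$, so $\rho\le1$ and $\log(1+\rho)\ge\rho/2$.

*Edge regrets.* For a state $s$ at time $t$, let $U(s)$ be the largest feasible value of $\sum_{t\le j<T}\gamma^jr_j$ from $s$. Give an initial state $s_0$ the regret $\Delta=R_{\max}-U(s_0)$. Give a transition $(s,a,r,s')$ at time $t$ the regret $\Delta=U(s)-\gamma^tr-U(s')$. All regrets are nonnegative, and those of the $T+1$ edges of a trajectory sum to $R_{\max}-R(\tau)$.

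*Conditioning.* Put $u=(\delta/(L+2))^2<1$. Fix $k<K$ and write $P'=P_{\theta_{k+1}}$. Let $G$ be the event that every edge of the trajectory has regret at most $\varepsilon_k/u$. Since $\mathbb E_{Q_k}[R_{\max}-R]=\varepsilon_k$, Markov's inequality gives $v:=Q_k(G^c)\le u$.

Let $\tilde Q=Q_k(\cdot|G)$. Splitting the sum that defines KL gives

$$\mathrm{KL}(Q_k\|P')=(1-v)\,\mathrm{KL}(\tilde Q\|P')+v\,\mathrm{KL}\big(Q_k(\cdot|G^c)\|P'\big)-H(v),$$

where the middle term is absent if $v=0$. Since $vL+H(v)\le(L+2)\sqrt u=\delta$, (12) yields

$$(1-v)\,\mathrm{KL}(\tilde Q\|P')\le L-\delta+H(v)\le(1-v)L.$$

Thus $\tilde Q$ is admissible in (1) at $\theta_{k+1}$, and $\varepsilon_{k+1}\le\mathbb E_{\tilde Q}[R_{\max}-R]$. Let $e_k$ be an edge of largest regret among those with regret at most $\varepsilon_k/u$. Then

$$\frac{\varepsilon_{k+1}}{T+1}\le\Delta(e_k)\le\frac{\varepsilon_k}u.\tag{13}$$

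*Counting.* Suppose $e_k=e_{k'}$ with $k<k'<K$. By (12) and (13),

$$\frac{\varepsilon_{k+1}}{T+1}\le\frac{\varepsilon_{k'}}u\le\frac{\varepsilon_{k+1}}u(1+\rho)^{-(k'-k-1)}.$$

Therefore $k'-k-1\le(2/\rho)\log((T+1)/u)$. Each of the $m$ edges thus occurs at most $2+(2/\rho)\log((T+1)/u)$ times among $e_0,\dots,e_{K-1}$. This is the stated bound on $K$. Its right side grows only polylogarithmically in $K$, which gives the iteration count. ∎

### A.3 Proof of Theorem 3

Fix $\theta$ with $J(\theta)<J^*$, and write $P=P_\theta$. Let $V(s)\in[0,1]$ be the risk-neutral, infinite-horizon discounted value of $\pi_\theta$, and let $\mathrm{Adv}(s,a)\in[-1,1]$ be its advantage function. Along any feasible trajectory, determinism gives

$$\mathrm{Adv}(s_t,a_t)=r_t+\gamma V(s_{t+1})-V(s_t).$$

Since $\sum_a\pi_\theta(a|s)\mathrm{Adv}(s,a)=0$, (4) implies

$$\|g\|_1\ge\langle g,\mathrm{Adv}\rangle=\mathbb E_Q\sum_{t<T}\mathrm{Adv}(s_t,a_t).\tag{14}$$

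Put $G_t=\sum_{t\le j<T}\gamma^{j-t}r_j\in[0,1]$ and

$$W_t=\sum_{t\le j<T}\gamma^{j-t}\mathrm{Adv}(s_j,a_j)=G_t+\gamma^{T-t}V(s_T)-V(s_t).$$

Then $\mathbb E_P[W_t|s_t]=0$. Also $\mathrm{Adv}(s_t,a_t)=W_t-\gamma W_{t+1}$ with $W_T=0$, so

$$\sum_{t<T}\mathrm{Adv}(s_t,a_t)=W_0+(1-\gamma)\sum_{t=1}^{T-1}W_t.\tag{15}$$

Given $s_t$, the future under $Q$ is the future under $P$ tilted by $e^{\gamma^tG_t/x}$. By (3) and Pinsker's inequality, these two conditional laws are within $\gamma^t/(4x)$ in total variation. Consequently,

$$\mathbb E_Q[W_t|s_t]\ge\mathbb E_Q[G_t|s_t]-\mathbb E_P[G_t|s_t]-\frac{\gamma^T}{4x}.$$

The difference of means is nonnegative, because tilting by an increasing function of $G_t$ cannot lower its mean. For $t=0$ it is at least $xL$, by Lemma 1 and because the start state is fixed. Now (14) and (15) give

$$\|g\|_1\ge xL-\frac{T\gamma^T}{4x}.\tag{16}$$

Suppose $\varepsilon_K$ exceeds the first term in the theorem. For all $k\le K$,

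$$x_k\ge\frac{\varepsilon_k}{T\Lambda_K}>\sqrt{\frac{T\gamma^T}{2L}},$$

so (16) gives $\|g_k\|_2^2\ge x_k^2L^2/(4N)$. By (7),

$$\varepsilon_k-\varepsilon_{k+1}\ge c\,\varepsilon_k^3\varepsilon_{k+1},\qquad c=\frac{\eta L^2}{8NT^4\Lambda_K^4}.$$

Hence $\varepsilon_{k+1}^{-3}-\varepsilon_k^{-3}\ge3\varepsilon_k^{-2}(\varepsilon_{k+1}^{-1}-\varepsilon_k^{-1})\ge3c$. Summing over $k<K$ gives $\varepsilon_K\le(3cK)^{-1/3}$, which implies the claim. ∎

### A.4 Proof of Theorem 5

Both instances are locks with return $R=\xi+\lambda Z$, where the reward noise $\xi$ is independent of the actions. We first record two facts that hold whenever $\|\theta\|_\infty\le1/4$. In that region $p=p(\theta)\le2^{-T/2}$.

*The gap is large.* By (2) and $T\ge4+6L$, we have $\mathrm{EVaR}_\alpha[Z]\le1/2$. Subadditivity gives $J(\theta)\le\mathrm{EVaR}_\alpha[\xi]+\lambda/2$. Always opening the lock achieves $\mathrm{EVaR}_\alpha[\xi]+\lambda$. Thus

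$$J^*-J(\theta)\ge\lambda/2.\tag{17}$$

*The gradient is controlled by one weight.* Under $Q$, the noise and the actions remain independent. The law of the actions is a mixture of their original law, with weight $1-\omega$, and the point mass on the opening sequence, with weight

$$\omega=\frac{p(e^{\lambda/x}-1)}{1+p(e^{\lambda/x}-1)}\le pe^{\lambda/x}.\tag{18}$$

The score has mean zero under the original law, so $g=\omega\nabla\log p$. Under either rule, each logit therefore moves by at most $\omega$ per step. If $\omega\le\bar\omega$ throughout the region, then (17) holds at $\theta_k$ for all $k\le1/(4\bar\omega)$. It remains to bound $\omega$.

**Part 1.** Take $\lambda=1/5$. At the first step, pay $\xi=4/5$ with probability $\kappa$ and $\xi=0$ otherwise. Since $\kappa\le1/2$, the smallest trajectory weight is $\kappa$.

Let $v=Q(\xi=0)$, so that $v\le e^{-4\lambda/x}/\kappa$. Then $L_{\rm env}\ge(1-v)\log(1/\kappa)-H(v)$. Since $L\le\log(1/\kappa)$,

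$$L_{\rm act}\le\big(2+\log(1/\kappa)\big)\sqrt v.$$

By independence, $L_{\rm act}$ is the KL divergence between the two laws of the action sequence. Their total variation distance is $\omega(1-p)\ge\omega/2$, so Pinsker's inequality gives $L_{\rm act}\ge\omega^2/2$. Therefore

$$\omega\le C_\kappa e^{-\lambda/x},\qquad C_\kappa^2=\frac{2(2+\log(1/\kappa))}{\sqrt\kappa}.$$

Multiplying by (18) gives $\omega^2\le C_\kappa p\le C_\kappa2^{-T/2}$. The claim follows with $c_\kappa=1/(4\sqrt{C_\kappa})$.

**Part 2.** Take $\lambda=\sigma T/(16\sqrt L)$. At each step, add an independent reward uniform on $\{0,2\sigma/\sqrt T\}$. The noise parameter of this MDP is $\sigma$, and the hypothesis ensures $R\in[0,1]$.

Put $y=\sigma/(x\sqrt T)$. The identity in (3), applied to each fair coin, gives

$$L\ge L_{\rm env}=T\int_0^yb\,\mathrm{sech}^2(b)\,db>\frac T5\min(y,1)^2.$$

Since $L\le T/5$, this forces $y<1$ and $y^2\le5L/T$. Equivalently, $x\ge\sigma/\sqrt{5L}$. Hence

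$$\frac\lambda x\le\frac{\sqrt5\,T}{16}\le\frac T4\log2.$$

By (18), $\omega\le2^{-T/4}$, and the claim follows from (17). ∎
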